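\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newtheorem{nummer}{\hspace*{-0.33em}}[section]
\newenvironment{Def}{\begin{nummer}{\bf Definition.}\rm}{\end{nummer}}
\newenvironment{Lemma}{\begin{nummer}{\bf Lemma.}}{\end{nummer}}
\newenvironment{Prop}{\begin{nummer}{\bf Proposition.}}{\end{nummer}}
\newenvironment{Theorem}{\begin{nummer}{\bf Theorem.}}{\end{nummer}}
\newenvironment{Cor}{\begin{nummer}{\bf Corollary.}}{\end{nummer}}
\newenvironment{Example}{\begin{nummer}{\bf Example.}\rm}{\end{nummer}}
\newenvironment{Proof}{\par\noindent{\bf Proof.}}{\hfill$\Box$\par\vspace{2ex}}

\def\CC{\mathcal C}
\def\XX{\mathcal X}
\def\E{{\bf E}}
\def\rrho{\varrho}
\def\eps{\varepsilon}
\def\ph{\varphi}
\def\rn{\varrho_{\mathrm{norm}}}
\def\rs{\varrho^{\mathrm{static}}}
\def\rsn{\varrho^{\mathrm{static}}_{\mathrm{norm}}}

\begin{document}

\title{\sc The Exact Worst-Case Loss of Discrete MDL\\ for Every Prior}
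\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine the worst-case total expected loss of two-part MDL in sequence
prediction, exactly and for every prior on a countable model class. If the true
distribution $\mu$ has weight $w_\mu$, this loss is
\[
\sum_{\nu\ne\mu}\Big(c\,\min\Big\{1,\frac{w_\nu}{w_\mu}\Big\}
+\ln^+\frac{w_\nu}{w_\mu}\Big).
\]
For the square loss, $c=1$ for normalized dynamic MDL, $c\approx1.2162$ for
unnormalized dynamic MDL, and $c\approx2.0602$ for static MDL with or without
normalization. The formula also holds for the Hellinger loss and, for dynamic MDL,
the Kullback-Leibler loss. In particular, the constants $2$, $8$, $21$, $32$ in the
$O(w_\mu^{-1})$ bounds of Poland and Hutter are replaced by the optimal ones. For
many priors the exact value is of much smaller order than $w_\mu^{-1}$. As
consequences, we find the best prior for an enumerated class, the exact worst-case
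loss of approximate MDL, and a bound that holds with high probability.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Minimum Description Length, Sequence Prediction, Discrete Model Classes,
Worst-Case Loss, Optimal Constants, Potential Function, Choice of Prior.
\end{quote}

\section{Introduction}

A learner who follows the Minimum Description Length (MDL) principle
\cite{WB68,Ris78} relies on the one model that gives the shortest two-part
description of the data. A Bayesian learner averages over all models. A small example
shows that relying on one model has a price. Suppose that $N$ deterministic models
have the same description length and that one of them is correct. A wrong MDL
prediction may rule out just one model, so there can be $N-1$ of them, whereas the
total square loss of the Bayes mixture is at most $\ln N$. The aim of this work is to
compute the worst-case loss of MDL exactly, for arbitrary stochastic models and
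arbitrary description lengths.

The basic results are due to Poland and Hutter \cite{PH04}. They consider a countable
class of semimeasures that contains the true distribution $\mu$ with prior weight
$w_\mu$. Their main theorem bounds the total expected square loss of normalized
dynamic MDL by $w_\mu^{-1}+\ln w_\mu^{-1}$. From it they derive the bounds
$2w_\mu^{-1}$, $8w_\mu^{-1}$, $21w_\mu^{-1}$ and $32w_\mu^{-1}$ for four variants of
the MDL predictor, and they show that the order $w_\mu^{-1}$ is attained for uniform
priors. The Hellinger loss is treated in \cite{PH05a,PH05b} and Bernoulli classes in
\cite{PH06}. Other modes of convergence are studied in \cite{Hut09,Mil20}. The closest
recent work is that of Li, Mao, Teng and Yang \cite{LMTY26}, who extend the static
bound to approximate minimization. They use the constant $21$ as an ingredient, and
their bound is sharp up to a constant factor as a function of $w_\mu$.

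These results leave two things undetermined: the correct constants, and the way the
worst case depends on the weights of the \emph{false} models. We settle both. A false
model $\nu$ contributes exactly
\[
c\,\min\{1,w_\nu/w_\mu\}+\ln^+(w_\nu/w_\mu)
\]
to the worst-case loss, and these contributions add up (Theorem~\ref{th:main}). The
constant $c$ depends only on the predictor and the loss function. In particular, the
main bound of \cite{PH04} becomes $w_\mu^{-1}-1$, and both static bounds become about
$2.06\,(w_\mu^{-1}-1)$. Neither can be lowered for any value of $w_\mu$. For a given
prior the gain can be exponential: with geometric weights the exact value is of order
$(\ln w_\mu^{-1})^2$.

Some ingredients have precedents. The loss of static MDL is split among the false
models in \cite{Mil20,LMTY26}. In \cite{LMTY26} this is done by thresholds on
likelihood ratios, so that the proof passes through prior-dependent upper estimates. A
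logarithmic bound on the Hellinger loss incurred before a likelihood ratio falls below
a threshold appears in \cite{LHS13}, building on \cite{Vov87}. Poland \cite{Pol06}
bounds prediction errors by the expected decrease of a potential, in his case an
entropy. What is new here is a potential that gives the exact value, the reduction of
dynamic MDL to pairs of models, and a matching construction for every prior.

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:potential} recalls the
MDL predictors and introduces the potential. The upper bounds are proved in
Sections~\ref{sec:dynamic} and~\ref{sec:static}, and Section~\ref{sec:lower} shows
that they are exact. Section~\ref{sec:consequences} derives consequences, and
Section~\ref{sec:conclusions} concludes.

\section{Prerequisites and Notation}\label{sec:notation}

We use the setting of \cite{PH04}. The alphabet $\XX$ is finite, $\epsilon$ is the
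empty string, and $x_{<t}=x_1\ldots x_{t-1}$. A function $\nu:\XX^*\to[0,1]$ with
$\nu(x)\ge\sum_a\nu(xa)$ for all $x$ is a \emph{semimeasure}. It is a \emph{measure}
if $\nu(\epsilon)=1$ and equality always holds. We write $\nu(a|x)=\nu(xa)/\nu(x)$,
with value $0$ if $\nu(x)=0$. Further, $\ln^+z=\ln\max\{1,z\}$ and $0\ln0=0$.

Throughout, $\CC$ is a countable family of semimeasures with weights $w_\nu>0$. It
contains a measure $\mu$, the \emph{true distribution}, and $\E$ denotes expectation
under $\mu$. The other members of the family are the \emph{competitors}, and
$\sum_{\nu\ne\mu}$ runs over them. The weights form a \emph{prior} if
$\sum_\nu w_\nu\le1$. Unless a prior is mentioned, we only need
$\sum_\nu w_\nu<\infty$. We also allow a semimeasure to occur more than once in $\CC$.

For a probability vector $p$ and a nonnegative vector $r$ on $\XX$, the square,
Hellinger and Kullback-Leibler distances are
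\begin{gather*}
s(p,r)=\sum_a(p_a-r_a)^2,\qquad h(p,r)=\sum_a(\sqrt{p_a}-\sqrt{r_a})^2,\\
D(p,r)=\sum_a\Big(p_a\ln\frac{p_a}{r_a}-p_a+r_a\Big).
\end{gather*}
If $r$ is a probability vector, $D$ is the usual relative entropy. We have
\begin{equation}\label{eq:compare}
h(p,r)\le D(p,r),\qquad\text{and}\qquad
s(p,r)\le D(p,r)\ \text{ if }\textstyle\sum_ar_a=1.
\end{equation}
The first inequality follows term by term from $\ln u\le2(\sqrt u-1)$. The second is
standard \cite[Lemma 4.2]{PH04}. For two symbols it is Pinsker's inequality.

The \emph{total expected loss} of a predictor $\ph$ under $f\in\{s,h,D\}$ is
\[
L_f(\ph)=\sum_{t=1}^\infty\E\,f\big(\mu(\cdot|x_{<t}),\ph(\cdot|x_{<t})\big).
\]
Only strings $x$ with $\mu(x)>0$ contribute, and we evaluate predictors only at such
strings. For the Bayes mixture $\xi=\sum_\nu w_\nu\nu$ formed with a prior,
Solomonoff's theorem \cite{Sol78} gives $L_s(\xi)\le\ln w_\mu^{-1}$.

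\section{MDL Predictions and the Potential}\label{sec:potential}

Let $\rrho(x)=\max_\nu w_\nu\nu(x)$, and let $\nu^x$ be a model attaining the
maximum. One exists because the weights are summable. Ties may be broken in any way.

\begin{Def}
The \emph{dynamic} and \emph{static} MDL predictors of \cite{PH04} are
\[
\rrho(a|x)=\frac{\rrho(xa)}{\rrho(x)}\qquad\text{and}\qquad\rs(a|x)=\nu^x(a|x).
\]
Dividing each by its sum over $a$ gives the \emph{normalized} predictors $\rn$ and
$\rsn$. If the sum is zero, any probability vector may be used.
\end{Def}

The standing of a model against the truth is measured by its \emph{ratio}
\[
z_\nu(x)=\frac{w_\nu\nu(x)}{w_\mu\mu(x)}.
\]
Thus $z_\mu=1$, and $\nu^x$ has the largest ratio.

\begin{Def}
For $c\ge1$, the \emph{potential} of a ratio $z\ge0$ is
\[
g_c(z)=c\min\{1,z\}+\ln^+z,\qquad\text{and we put}\qquad
G_c=\sum_{\nu\ne\mu}g_c\Big(\frac{w_\nu}{w_\mu}\Big).
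\]
\end{Def}

The function $g_c$ is nonnegative, increasing and concave, and $g_c(z)\le cz$. Let
\[
\Gamma_c(u,v)=u\,g_c(v/u)=c\min\{u,v\}+u\ln^+(v/u),\qquad\Gamma_c(0,v)=0.
\]
Then $\Gamma_c$ is nondecreasing in $v$ and $\Gamma_c(u,v)\le cv$. Concavity and
monotonicity of $g_c$ give
\begin{equation}\label{eq:super}
\Gamma_c(u,v)+\Gamma_c(u',v')\le\Gamma_c(u+u',v+v').
\end{equation}

From now on, whenever $p$ and $q$ denote vectors, $p$ is a probability vector and $q$
is nonnegative with $\sum_aq_a\le1$. If the truth predicts $p$ and a competitor with
ratio $z$ predicts $q$, the potential of this competitor decreases in expectation by
\[
\Delta_c(z,p,q)=g_c(z)-\sum_a\Gamma_c(p_a,zq_a).
\]
This is nonnegative by (\ref{eq:super}), and it is nonincreasing in each $q_a$. We
abbreviate $\Delta_c^\nu(x)=\Delta_c\big(z_\nu(x),\mu(\cdot|x),\nu(\cdot|x)\big)$.

\begin{Lemma}\label{lem:telescope}
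If $f\big(\mu(\cdot|x),\ph(\cdot|x)\big)\le\sum_{\nu\ne\mu}\Delta^\nu_c(x)$ whenever
$\mu(x)>0$, then $L_f(\ph)\le G_c$.
\end{Lemma}

\begin{Proof}
For each competitor $\nu$ and each $n$,
\[
\sum_{t=1}^n\E\,\Delta^\nu_c(x_{<t})
=g_c(z_\nu(\epsilon))-\E\,g_c(z_\nu(x_{1:n}))\le g_c(w_\nu/w_\mu).
\]
Let $n\to\infty$ and sum over $\nu$. All terms are nonnegative, so the order of
summation does not matter.
\end{Proof}

The square loss requires two constants. For $\beta\in\{1,2\}$ define
\begin{equation}\label{eq:gamma}
\gamma_\beta=\sup_{0<d<1}\frac{\beta d^2-(1-d)\ln(1-d)}{d}.
\end{equation}
The quotient equals $1+\beta d-\sum_{j\ge1}\frac{d^j}{j(j+1)}$, so it is concave. Its
maximum is at the positive root of $-\ln(1-d)=d+\beta d^2$. The roots are about
$0.6838$ and $0.9301$, and
\[
\gamma_1\approx1.2162,\qquad\gamma_2\approx2.0602.
\]
The next lemma serves both dynamic and static MDL.

\begin{Lemma}\label{lem:core}
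Let $z\ge1$ and $B=\{a:q_a<p_a\}$. Put
\[
P=\sum_{a\in B}p_a,\qquad Q=\sum_{a\in B}q_a,\qquad d=P-Q,\qquad
d'=\min\{d,\,P(1-1/z)\}.
\]
Then $\Delta_{\gamma_\beta}(z,p,q)\ge\beta d^2+(2-\beta)\,d'^{\,2}$ for
$\beta\in\{1,2\}$.
\end{Lemma}

\begin{Proof}
We may assume $d>0$. Let $c=\gamma_\beta$ and $J=(1-P)\ln\frac{1-Q}{1-P}$, with $J=0$
if $P=1$. Merge the symbols inside $B$, and those outside $B$, by (\ref{eq:super}).
Since $z(1-Q)\ge1-P$, we obtain
\begin{align}
\Delta_c(z,p,q)&\ge g_c(z)-\Gamma_c(P,zQ)-\Gamma_c\big(1-P,z(1-Q)\big)\nonumber\\
&=P(c+\ln z)-\Gamma_c(P,zQ)-J.\label{eq:merged}
\end{align}
If $zQ\ge P$, then $d'=d$ and (\ref{eq:merged}) equals
$P\ln\frac PQ+(1-P)\ln\frac{1-P}{1-Q}$. This is at least $2d^2$ by Pinsker's
inequality, as required.

If $zQ\le P$, then $d'=P(1-1/z)$ and $\Gamma_c(P,zQ)=czQ$. We have to show that
\[
F(z):=P(c+\ln z)-czQ-J-(2-\beta)P^2(1-1/z)^2\ \ge\ \beta d^2
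\]
for $1\le z\le P/Q$. The function $F$ is concave. This is clear for $\beta=2$, and
for $\beta=1$ it follows from
\[
F''(z)=-\frac{P}{z^4}\,\big(z^2-4Pz+6P\big)
=-\frac{P}{z^4}\,\big((z-2P)^2+2P(3-2P)\big)<0.
\]
So it suffices to consider the endpoints. The map $u\mapsto u\ln(1+d/u)$ is
increasing and $1-P\le1-d$, hence $J\le-(1-d)\ln(1-d)$. By (\ref{eq:gamma}),
extended to $d=1$ by continuity,
\[
F(1)=cd-J\ge cd+(1-d)\ln(1-d)\ge\beta d^2.
\]
If $Q>0$, the endpoint $z=P/Q$ is covered by the first case. If $Q=0$, then $F$ is
concave on $[1,\infty)$ and tends to infinity, so it is nondecreasing.
\end{Proof}

\section{Dynamic MDL}\label{sec:dynamic}

The dynamic predictor may use a different model for each candidate symbol. We first
show that its error can still be charged to the competitors separately. If $\mu$
predicts $p$, and there is a single competitor with ratio $z$ and prediction $q$, then
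the dynamic prediction is the vector $r(z,p,q)$ with entries
\[
r_a(z,p,q)=\frac{\max\{p_a,zq_a\}}{\max\{1,z\}}.
\]

\begin{Lemma}\label{lem:decouple}
Let $p=\mu(\cdot|x)$ and $r^\nu=r\big(z_\nu(x),p,\nu(\cdot|x)\big)$. For
$f\in\{s,h,D\}$,
\[
f\big(p,\rrho(\cdot|x)\big)\le\sum_{\nu\ne\mu}f(p,r^\nu).
\]
\end{Lemma}

\begin{Proof}
Each distance $f(p,r)$ is a sum over $a$ of nonnegative terms. The term for $a$
vanishes at $r_a=p_a$ and grows as $r_a$ moves away from $p_a$ in either direction.
It therefore suffices to find, for each $a$ with $\rrho(a|x)\ne p_a$, a competitor
$\nu$ such that $\rrho(a|x)$ lies between $p_a$ and $r^\nu_a$. With
$Z=\max_{\nu\in\CC}z_\nu(x)\ge1$ we have
\[
\rrho(a|x)=\frac1Z\max_{\nu\in\CC}z_\nu(x)\,\nu(a|x).
\]
Suppose $\rrho(a|x)>p_a$. Then this maximum is attained by a competitor $\nu$, and
$\max\{1,z_\nu(x)\}\le Z$ gives $r^\nu_a\ge\rrho(a|x)$. Suppose $\rrho(a|x)<p_a$.
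Then $Z>1$, so $\nu=\nu^x$ is a competitor with $z_\nu(x)=Z$, and
$r^\nu_a=\max\{p_a,Z\nu(a|x)\}/Z\le\rrho(a|x)$.
\end{Proof}

\begin{Lemma}\label{lem:pairdyn}
For $z\ge0$ and $r=r(z,p,q)$, we have
\[
(i)\ \ D(p,r)\le\Delta_1(z,p,q)\qquad\text{and}\qquad
(ii)\ \ s(p,r)\le\Delta_{\gamma_1}(z,p,q).
\]
\end{Lemma}

\begin{Proof}
$(i)$ Put $Z=\max\{1,z\}$, $m=\min\{1,z\}$ and $m'=\sum_a\min\{p_a,zq_a\}$. Then
$m'\le m$ and $Z+m=1+z$, so
\[
\sum_a(r_a-p_a)\le\frac{1+z-m'}{Z}-1=\frac{m-m'}{Z}\le m-m'.
\]
Moreover,
\[
\sum_ap_a\ln\frac{p_a}{r_a}=\ln^+z-\sum_{a:\,p_a>0}p_a\ln^+\frac{zq_a}{p_a}.
\]
The two right-hand sides add up to $\Delta_1(z,p,q)$.

$(ii)$ First let $z\ge1$, and use the notation of Lemma~\ref{lem:core}. Outside $B$
we have $r_a=q_a$, and the nonnegative differences $r_a-p_a$ sum to at most $d$.
Inside $B$ the differences $p_a-r_a=\min\{p_a-q_a,\,p_a(1-1/z)\}$ are nonnegative and
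sum to at most $d'$. Hence $s(p,r)\le d^2+d'^{\,2}$, and Lemma~\ref{lem:core} applies
with $\beta=1$.

Now let $z<1$ and $c=\gamma_1$. Then $r$ differs from $p$ only on
$A=\{a:zq_a>p_a\}$, which we may assume to be nonempty. Put $u=\sum_{a\in A}p_a$ and
$v=z\sum_{a\in A}q_a$. We have $u<v\le1$, so $u=v(1-d)$ for some $d\in(0,1]$. Apply
(\ref{eq:super}) on $A$ and $\Gamma_c(p_a,zq_a)\le czq_a$ outside $A$. Together with
(\ref{eq:gamma}), this gives
\begin{align*}
\Delta_c(z,p,q)&\ge cz-\Gamma_c(u,v)-c(z-v)=v\big(cd+(1-d)\ln(1-d)\big)\\
&\ge vd^2\ge(v-u)^2\ge s(p,r).
\end{align*}
\end{Proof}

\begin{Theorem}\label{th:dynamic}
For every class $\CC$ of semimeasures that contains the true distribution $\mu$,
\begin{gather*}
L_f(\rn)\le G_1\quad\text{for }f\in\{s,h,D\},\\
L_h(\rrho)\le L_D(\rrho)\le G_1,\qquad L_s(\rrho)\le G_{\gamma_1}.
\end{gather*}
\end{Theorem}

\begin{Proof}
Lemmas~\ref{lem:telescope}, \ref{lem:decouple} and~\ref{lem:pairdyn} give
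$L_D(\rrho)\le G_1$ and $L_s(\rrho)\le G_{\gamma_1}$. For a vector $r$ with sum $R>0$
we have $D(p,r/R)=D(p,r)+\ln R-R+1\le D(p,r)$. Thus $L_D(\rn)\le L_D(\rrho)$. The
remaining bounds follow from (\ref{eq:compare}).
\end{Proof}

For a prior we have $G_1\le w_\mu^{-1}-1$, so the first bound is always smaller than
the bound $w_\mu^{-1}+\ln w_\mu^{-1}$ of \cite[Theorem 4.3]{PH04}. The difference is
large when most of the prior mass lies on a few models.

\begin{Example}
Let the $i$-th model have weight $2^{-i}$, $i\ge1$, and let the $k$-th model be true.
Then $w_\mu^{-1}=2^k$, whereas $G_c=ck+\frac{\ln2}{2}\,k(k-1)$.
\end{Example}

\section{Static MDL}\label{sec:static}

In \cite{PH04} the static bounds are deduced from the dynamic ones by the triangle
inequality. The potential allows a direct argument, which uses only that the selected
model has ratio at least one.

\begin{Lemma}\label{lem:pairstat}
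For $z\ge1$, we have
\[
(i)\ \ s(p,q)\le\Delta_{\gamma_2}(z,p,q)\qquad\text{and}\qquad
(ii)\ \ h(p,q)\le\Delta_2(z,p,q).
\]
\end{Lemma}

\begin{Proof}
$(i)$ In the notation of Lemma~\ref{lem:core}, the numbers $|p_a-q_a|$ sum to $d$
inside $B$ and to at most $d$ outside $B$. So $s(p,q)\le2d^2$, and the lemma applies
with $\beta=2$.

$(ii)$ We claim that $\psi(u):=2-2\sqrt u+g_2(zu)-g_2(z)\le0$ for all $u\ge0$. For
$u\ge1/z$ we have $\psi(u)=2-2\sqrt u+\ln u\le0$. On $[0,1/z]$ the function $\psi$ is
convex, and $\psi(0)=-\ln z\le0$. This proves the claim. Since
$h(p,q)\le2-2\sum_a\sqrt{p_aq_a}$, we conclude that
\[
h(p,q)-\Delta_2(z,p,q)\le\sum_{a:\,p_a>0}p_a\,\psi(q_a/p_a)\le0.
\]
\end{Proof}

\begin{Theorem}\label{th:static}
Suppose that at each $x$ the predictor $\ph$ selects some $\nu\in\CC$ with
$z_\nu(x)\ge1$, and predicts $\nu(\cdot|x)$ or its normalization. Then
\[
L_s(\ph)\le G_{\gamma_2}\qquad\text{and}\qquad L_h(\ph)\le G_2.
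\]
In particular, these bounds hold for $\rs$ and $\rsn$.
\end{Theorem}

\begin{Proof}
If $\mu$ is selected, there is no loss. If a competitor $\nu$ is selected, apply
Lemma~\ref{lem:pairstat} with $q=\ph(\cdot|x)$. Since $q_a\ge\nu(a|x)$ for all $a$,
the loss is at most $\Delta_c(z_\nu(x),\mu(\cdot|x),q)\le\Delta^\nu_c(x)$, where
$c=\gamma_2$ or $c=2$, respectively. Now use Lemma~\ref{lem:telescope}.
\end{Proof}

Static MDL admits no such bound for the Kullback-Leibler loss, because the selected
model may give probability zero to a possible symbol \cite{PH04}.

\section{Worst-Case Classes}\label{sec:lower}

We now fix the weights, including the choice of which one belongs to the true
distribution, and construct classes whose loss approaches the upper bounds. The
alphabet is $\{0,1\}$ and all models are measures. We define them by prescribing their
conditional probabilities along the observed string. At strings with $\mu(x)=0$ these
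probabilities do not affect the loss and may be chosen freely.

For $u,v\in[0,1]$, a \emph{$(u,v)$-move} of a competitor $\nu$ at $x$ sets
$\nu(1|x)=v$, and sets the probability of $1$ to $u$ for $\mu$ and all other models.
Only the ratio of $\nu$ changes. It is multiplied by $v/u$ with probability $u$, and
by $(1-v)/(1-u)$ with probability $1-u$. In particular, a $(1,v)$-move \emph{lowers} a
ratio to any value we like.

Expected losses in the next two lemmas are conditional on the current string, and the
assertions hold for every tie-breaking rule. The first lemma turns the logarithmic part
of the potential into loss.

\begin{Lemma}\label{lem:descent}
Let $f\in\{s,h\}$, $\eps>0$ and $H=\sum_{\nu\ne\mu}\ln^+z_\nu(x)$. There is an almost
surely finite sequence of moves, starting at $x$, that replaces every ratio $z_\nu$ by
$\min\{1,z_\nu\}$ and causes each of the four MDL predictors an expected $f$-loss of
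at least $H-\eps$.
\end{Lemma}

\begin{Proof}
Call a competitor \emph{active} if its ratio exceeds one at the start. There are
finitely many, say $m$, and only these will move. Let $\eta>0$ be small.

\emph{Hellinger loss.} Lower each active $\ln z_\nu$ by at most $\eta$, so that these
numbers remain positive and become pairwise incongruent modulo $\eta$. As long as the
largest of them is at least $\eta$, let the corresponding model make a
$(1,e^{-\eta})$-move. This model is the unique maximizer, and there are at least
$H/\eta-2m$ such moves. In each of them $\mu$ gives probability zero to the symbol $0$.
The predictors $\rs$, $\rsn$ and $\rrho$ give it $1-e^{-\eta}$. Since $\rrho$ gives at
most $1$ to the other symbol, $\rn$ gives $0$ at least
$(1-e^{-\eta})/(2-e^{-\eta})$. So every predictor loses at least
\[
\Big(\frac H\eta-2m\Big)\frac{1-e^{-\eta}}{2-e^{-\eta}},
\]
which tends to $H$ as $\eta\to0$. Finally, lower all active ratios to one.

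\emph{Square loss.} Lower each active $\ln z_\nu$ by rounding it down to a multiple of
$\eta$. Let $u=e^\eta/(1+e^\eta)$. As long as some ratio exceeds one, let a model with
the largest ratio make a $(u,1-u)$-move. Its log-ratio changes by $-\eta$ with
probability $u$, and by $+\eta$ otherwise.

Let $Y$ be the sum and $M$ the maximum of the active log-ratios. These log-ratios
remain nonnegative multiples of $\eta$. So $Y$ is a random walk with drift
$-\eta(2u-1)$, started in $[H-m\eta,H]$, and the procedure stops when $Y$ reaches
zero. This happens almost surely, and by Wald's identity the expected number of moves
is at least $(H-m\eta)/(\eta(2u-1))$.

Call a move \emph{tied} if another model has the same ratio as the moving one. In an
untied move, the moving model leads all others, including $\mu$, by a factor of at
least $e^\eta$. It is therefore still a maximizer after either symbol. Hence all four
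predictors coincide with its prediction and lose $2(2u-1)^2$.

The difference $Y-M$ is nonnegative and initially at most $H$. An untied move leaves
it unchanged. A tied move decreases it by $\eta$ with probability $u\ge\frac12$ and
otherwise leaves it unchanged. So the expected number of tied moves is at most
$2H/\eta$, and the expected loss is at least
\[
2(2u-1)^2\Big(\frac{H-m\eta}{\eta(2u-1)}-\frac{2H}{\eta}\Big).
\]
Since $2u-1=\tanh(\eta/2)$, this tends to $H$ as $\eta\to0$.
\end{Proof}

The second lemma recovers the linear part of the potential. The constants $c$ from
Theorems~\ref{th:dynamic} and~\ref{th:static} are as follows.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|ccc}
 & f=s & f=h & f=D\\ \hline
\ph=\rn & 1 & 1 & 1\\
\ph=\rrho & \gamma_1 & 1 & 1\\
\ph=\rs\text{ or }\rsn & \gamma_2 & 2 & -
\end{array}
\end{equation}

\begin{Lemma}\label{lem:eliminate}
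Let $f\in\{s,h\}$ and $\eps>0$, and let $\ph$ and $c$ be as in {\rm(\ref{eq:table})}.
Suppose that all ratios at $x$ are at most one and that the competitor $\nu$ has ratio
$z>0$. There is an almost surely finite sequence of moves of $\nu$ that ends with
$z_\nu=0$ and causes $\ph$ an expected $f$-loss of at least $cz-\eps$.
\end{Lemma}

\begin{Proof}
Fix $d\in(0,1)$, $\sigma>1$ and $\eps'>0$. Repeat the following round, and stop as
soon as $z_\nu=0$.
\begin{enumerate}
\item Make a $(z_\nu/\sigma,1)$-move. The ratio becomes $\sigma$ with probability
$z_\nu/\sigma$, and zero otherwise.
\item Make a $(1-d,1)$-move. The ratio becomes $\sigma/(1-d)$ with probability $1-d$,
and zero otherwise.
\item Return the ratio to one by Lemma~\ref{lem:descent}, at an expected loss of at
least $-\ln(1-d)-\eps'$.
\end{enumerate}
In step 2 the model $\nu$ is the unique maximizer. So both static predictors put all
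their mass on the symbol $1$, and $\rrho$ also gives this symbol the value $1$. The
loss in step 2 is thus at least
\[
b(d)=\begin{cases}
2d^2&\text{for the static predictors and }f=s,\\
2-2\sqrt{1-d}&\text{for the static predictors and }f=h,\\
d^2&\text{for }\ph=\rrho\text{ and }f=s,\\
0&\text{in the remaining cases.}
\end{cases}
\]
Step 2 of round $j=0,1,\ldots$ is reached with probability
$\frac z\sigma\big(\frac{1-d}{\sigma}\big)^j$. Hence the procedure stops almost
surely, and its expected loss is at least
\[
z\cdot\frac{b(d)-(1-d)\ln(1-d)-\eps'}{\sigma-1+d}.
\]
Let $\sigma\to1$ and $\eps'\to0$. It remains to check that
$\sup_d\big(b(d)-(1-d)\ln(1-d)\big)/d\ge c$. In the first and third case this is
(\ref{eq:gamma}). In the second case the quotient tends to $2$ as $d\to1$. In the
fourth it tends to $1$ as $d\to0$.
\end{Proof}

We arrive at the main result.

\begin{Theorem}\label{th:main}
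Fix any countable family of positive summable weights, one of which is designated as
$w_\mu$. Let $\ph$, $f$ and $c$ be as in {\rm(\ref{eq:table})}. Then
\[
\sup_\CC\,L_f(\ph)\ =\ G_c\ =\ \sum_{\nu\ne\mu}
\Big(c\,\min\Big\{1,\frac{w_\nu}{w_\mu}\Big\}+\ln^+\frac{w_\nu}{w_\mu}\Big),
\]
where $\CC$ ranges over all classes of semimeasures with these weights in which $\mu$
is a measure. The value does not depend on the tie-breaking rule. It remains the same
if $\CC$ must consist of pairwise distinct measures on the binary alphabet.
\end{Theorem}

\begin{Proof}
The upper bounds are Theorems~\ref{th:dynamic} and~\ref{th:static}. Since $h\le D$,
it suffices to prove the lower bounds for $f\in\{s,h\}$.

Take a finite set $\CC_0$ of competitors and numbers $\theta\in(0,1)$ and $\eps>0$.
For the first symbol put $\mu(1)=1$, $\nu(1)=\theta$ for $\nu\in\CC_0$, and $\nu(1)=0$
for the other competitors. After a first symbol $0$, let the competitors follow
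pairwise different deterministic sequences. This makes all models distinct.

After the first symbol $1$, the ratio of $\nu\in\CC_0$ is $\theta w_\nu/w_\mu$, and
all other competitors have ratio zero. Apply Lemma~\ref{lem:descent} once, and then
apply Lemma~\ref{lem:eliminate} to the members of $\CC_0$ one after the other.
Afterwards, let all models produce only ones. For the resulting class,
\[
L_f(\ph)\ \ge\ \sum_{\nu\in\CC_0}g_c(\theta w_\nu/w_\mu)-(|\CC_0|+1)\,\eps.
\]
Let $\eps\to0$ and $\theta\to1$, and then let $\CC_0$ exhaust the competitors.
\end{Proof}

\begin{Cor}\label{cor:constants}
If the weights form a prior, then
\[
\begin{array}{lcl}
L_s(\rn)&\le&w_\mu^{-1}-1,\\[3pt]
L_s(\rrho)&\le&\gamma_1\,(w_\mu^{-1}-1),\\[3pt]
L_s(\rs)&\le&\gamma_2\,(w_\mu^{-1}-1),\\[3pt]
L_s(\rsn)&\le&\gamma_2\,(w_\mu^{-1}-1).
\end{array}
\]
For every value of $w_\mu\in(0,1]$, each right-hand side is the smallest bound that is
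valid for all priors and classes.
\end{Cor}

\begin{Proof}
We have $g_c(z)\le cz$, with equality for $z\le1$. So $G_c\le c\,(w_\mu^{-1}-1)$.
Equality holds if the mass $1-w_\mu$ is split into weights that are at most $w_\mu$.
\end{Proof}

This is the sharp form of \cite[Corollary 5.2]{PH04}. The classes constructed above
depend strongly on the history. However, the first bound of the corollary is already
approached by coin flips. We use geometrically spaced parameters, as in
\cite[Proposition 5]{PH06}, and let the spacing degenerate.

\begin{Prop}
Let $\mu$ be the fair coin. For $1\le i\le m$, let $\nu_i$ be the Bernoulli measure
with parameter $\frac12+\delta^i$ and with a fixed weight $w_i\le w_\mu$. Then each of
the four MDL predictors satisfies
\[
\liminf_{\delta\to0}L_s(\ph)\ \ge\ \sum_{i=1}^m\frac{w_i}{w_\mu}=G_1.
\]
In particular, $L_s(\rn)\to G_1$.
\end{Prop}

\begin{Proof}
Let $A_{i,n}$ be the event that $\nu_i$ is the unique maximizer at $x_{1:n}$,
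$x_{1:n}0$ and $x_{1:n}1$. On this event all four predictors lose $2\delta^{2i}$ at
time $n+1$. With $n_i(\tau)=\lfloor\tau/(4\delta^{2i})\rfloor$, it follows that
\[
L_s(\ph)\ge\sum_{i=1}^m2\delta^{2i}\sum_{n\ge0}\mu(A_{i,n})
=\sum_{i=1}^m\frac12\int_0^\infty\mu\big(A_{i,n_i(\tau)}\big)\,d\tau.
\]
Fix $i$ and $\tau>0$, put $n=n_i(\tau)$, and let $\delta\to0$. The quantity
$\ln(\nu_j(x_{1:n})/\mu(x_{1:n}))$ is a sum of $n$ independent terms
$\ln(1\pm2\delta^j)$. Its mean is asymptotic to $-2n\delta^{2j}$ and its variance to
$4n\delta^{2j}$. So it tends in probability to $-\infty$ for $j<i$ and to $0$ for
$j>i$. For $j=i$ it tends in distribution to a normal variable $V_\tau$ with mean
$-\tau/2$ and variance $\tau$. One further symbol changes each ratio by a factor
$1+O(\delta)$. As all $w_j\le w_\mu$, we obtain
$\mu(A_{i,n})\to{\bf P}\big(V_\tau>\ln(w_\mu/w_i)\big)$. For $y\ge0$ we have the
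standard integral
\[
\int_0^\infty\frac1{\sqrt{2\pi\tau}}\exp\Big(-\frac{(y+\tau/2)^2}{2\tau}\Big)\,d\tau
=2e^{-y}.
\]
Integrate over $y>\ln(w_\mu/w_i)$ and apply Fatou's lemma. The $i$-th summand then has
limit inferior at least $w_i/w_\mu$. The last assertion follows with
Theorem~\ref{th:dynamic}.
\end{Proof}

\section{Priors, Approximation and Deviations}\label{sec:consequences}

An exact formula makes it possible to compare priors. Let the models be enumerated,
with weights $w_1,w_2,\ldots$, and let
\[
G^{(k)}_c=\sum_{i\ne k}g_c(w_i/w_k)
\]
be the worst-case loss when the $k$-th model is true. The bound $w_k^{-1}$ is never
$O(k)$, and it suggests weights that decay as slowly as possible. The exact loss leads
to a different choice.

\begin{Theorem}\label{th:prior}
Let $c\ge1$. The prior $w_k\propto k^{-1-\sqrt c}$ satisfies
$G^{(k)}_c\le(1+\sqrt c)^2\,k$ for all $k$. Conversely, every prior satisfies
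$\limsup_kG^{(k)}_c/k\ge(1+\sqrt c)^2$.
\end{Theorem}

\begin{Proof}
For $w_k\propto k^{-\alpha}$ with $\alpha>1$,
\[
G^{(k)}_c=c(k-1)+\alpha\ln\frac{k^k}{k!}+c\sum_{i>k}\Big(\frac ki\Big)^\alpha
\le\Big(c+\alpha+\frac c{\alpha-1}\Big)k.
\]
The choice $\alpha=1+\sqrt c$ gives the first assertion.

For the converse, suppose that $G^{(k)}_c\le\kappa k$ for all large $k$. We may assume
that the weights are nonincreasing. Indeed, $G^{(k)}_c$ is the value at $v=w_k$ of the
nonincreasing function $v\mapsto\sum_ig_c(w_i/v)-c$, and the $k$-th largest weight is
at least $\min_{j\le k}w_j$. So after sorting, the $k$-th loss is at most
$\max_{j\le k}G^{(j)}_c$, which is at most $\kappa k$ for large $k$.

Put $A_k=\sum_{i\le k}\ln(w_i/w_k)$ and $T_k=\sum_{i\ge k}w_i$. Then
\begin{equation}\label{eq:Gk}
G^{(k)}_c=c(k-2)+A_k+c\,T_k/w_k,
\end{equation}
and in particular $A_k=O(k)$. The averages $U_k=\frac1k\sum_{i\le k}\ln w_i^{-1}$
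satisfy $U_k=\ln w_k^{-1}-A_k/k$ and $U_k-U_{k-1}=A_k/(k(k-1))$. We also have
$T_{N+1}\ge Nw_{2N}$ and $\ln(w_N/w_{2N})\le A_{2N}/N=O(1)$. Therefore
\begin{align*}
\sum_{k=2}^N\frac{A_k}{k(k-1)}=U_N-U_1&\ge\ln w_N^{-1}-O(1)
\ge\ln N+\ln T_{N+1}^{-1}-O(1)\\
&\ge\ln N+\sum_{k=2}^N\frac{w_k}{T_k}-O(1),
\end{align*}
where the last step uses $\ln(T_k/T_{k+1})\ge w_k/T_k$. Divide (\ref{eq:Gk}) by
$k(k-1)$ and sum over $k=2,\ldots,N$. This gives
\[
\kappa\ln N+O(1)\ \ge\ (c+1)\ln N+\sum_{k=2}^N
\Big(\frac{w_k}{T_k}+\frac{c\,T_k}{k^2w_k}\Big).
\]
Each term of the last sum is at least $2\sqrt c/k$. Letting $N\to\infty$ yields
$\kappa\ge c+1+2\sqrt c$.
\end{Proof}

For normalized dynamic MDL, the prior $w_k\propto k^{-2}$ is thus optimal in this
sense, with loss at most $4k$. For static MDL and the square loss, the exponent is
about $2.44$ and the bound is about $5.93\,k$.

We turn to approximate MDL as defined in \cite{LMTY26}. Given a prior, $\lambda\ge1$
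and $C\ge0$, such a predictor uses $\nu(\cdot|x)$ for some model $\nu$ with
\begin{equation}\label{eq:approx}
w_\nu^\lambda\,\nu(x)\ge2^{-C}\max_{\nu'\in\CC}w_{\nu'}^\lambda\,\nu'(x).
\end{equation}
For classes of measures, \cite[Theorem 1.1]{LMTY26} bounds its square loss by
$336\,\lambda\,2^{C/\lambda}w_\mu^{-1}$.

\begin{Cor}
For every prior, the supremum of $L_s(\ph)$ over all classes and all predictors
obeying {\rm(\ref{eq:approx})} equals
\[
\sum_{\nu\ne\mu}g_{\gamma_2}\big(2^C(w_\nu/w_\mu)^\lambda\big).
\]
This is at most $\kappa_\lambda\,2^{C/\lambda}(w_\mu^{-1}-1)$, where
$\kappa_\lambda=\gamma_2$ for $\lambda\le\gamma_2$ and
$\kappa_\lambda=\lambda e^{\gamma_2/\lambda-1}$ for $\lambda\ge\gamma_2$. The constant
$\kappa_\lambda$ is optimal for all $\lambda$ and $C$.
\end{Cor}

\begin{Proof}
Consider the new weights $w_\nu^\lambda$ for the competitors and $2^{-C}w_\mu^\lambda$
for $\mu$. With respect to them, a model obeying (\ref{eq:approx}) has ratio at least
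one, so Theorem~\ref{th:static} gives the upper bound. Every exact maximizer for the
new weights obeys (\ref{eq:approx}), so Theorem~\ref{th:main} gives the lower bound.

Put $u_\nu=2^{C/\lambda}w_\nu/w_\mu$. The summands are $g_{\gamma_2}(u_\nu^\lambda)$.
The quotient $g_{\gamma_2}(u^\lambda)/u$ is at most $\gamma_2$ for $u\le1$ and equals
$(\gamma_2+\lambda\ln u)/u$ for $u\ge1$. Its maximum is $\kappa_\lambda$, attained at
$\ln u=\max\{0,1-\gamma_2/\lambda\}$. This proves the second bound. Equality holds if
the weights sum to one and every $u_\nu$ is this maximizer.
\end{Proof}

Finally, we bound the loss itself, rather than its expectation. The argument
conditions on an event and pays for this in relative entropy, as in Marton's approach
to concentration of measure \cite{Mar96}.

\begin{Cor}
Let $f\in\{s,h\}$ and $\delta\in(0,1)$, and let $\ph$ and $c$ be as in
{\rm(\ref{eq:table})}. With $\mu$-probability at least $1-\delta$,
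\[
\sum_{t=1}^\infty f\big(\mu(\cdot|x_{<t}),\ph(\cdot|x_{<t})\big)\ \le\
\Bigg(\sqrt{\sum_{\nu\in\CC}g_c\Big(\frac{w_\nu}{\delta w_\mu}\Big)}
+\sqrt{\ln\frac1\delta}\,\Bigg)^2.
\]
\end{Cor}

\begin{Proof}
Suppose that the inequality fails on an event $A$ with $\mu(A)\ge\delta$. Let
$\mu'=\mu(\cdot|A)$, so that $\delta\mu'\le\mu$. Add $\mu'$ to the class with weight
$\delta w_\mu$. Then $\rrho$ is unchanged and each $\nu^x$ is still a maximizer, so
$\ph$ is also an MDL predictor for the enlarged class. Apply Theorem~\ref{th:main}
with $\mu'$ as the true distribution. The total $\mu'$-expected $f$-distance between
the predictions of $\mu'$ and $\ph$ is then at most
$\sum_{\nu\in\CC}g_c(w_\nu/(\delta w_\mu))$.

By (\ref{eq:compare}) and the chain rule for relative entropy, the corresponding
distance between $\mu'$ and $\mu$ is at most
$\sup_n\E_{\mu'}\ln\big(\mu'(x_{1:n})/\mu(x_{1:n})\big)\le\ln\frac1\delta$. Both $s$
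and $h$ are squared Euclidean distances. So by Minkowski's inequality, the
$\mu'$-expectation of the left-hand side is at most the right-hand side. This
contradicts the choice of $A$.
\end{Proof}

For $N$ equally weighted models, the bound is $O(N\ln(e/\delta))$. Markov's inequality
gives only $O(N/\delta)$.

\section{Conclusions}\label{sec:conclusions}

We have computed the worst-case loss of dynamic and static MDL, with and without
normalization, for every prior on a countable class. A competitor lighter than the
truth costs $c\,w_\nu/w_\mu$, and a heavier one costs $c+\ln(w_\nu/w_\mu)$. Since
these values are exact, no bound that depends only on the weights can be smaller.
Semimeasures, large alphabets and unfavorable tie-breaking do not increase the worst
case.

The formula also ranks the predictors by their worst-case square loss. Normalized
dynamic MDL is best, and static MDL is worse by a factor of at most $\gamma_2$.
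Normalization helps the dynamic predictor and makes no difference for the static one.
On an infinite class, no prior gives MDL a worst-case guarantee of Solomonoff's order.
Indeed, $G^{(k)}_c\ge\sum_{i\le m}\ln(w_i/w_k)$ for every $m<k$, so
$G^{(k)}_c/\ln w_k^{-1}\to\infty$.

These statements concern the worst class for given weights and a given true index. A
particular class can behave much better, as the positive results for Bernoulli classes
in \cite{PH06} show. Any further improvement must therefore use information about the
models themselves.

\begin{small}
\begin{thebibliography}{LMTY26}

\bibitem[Hut09]{Hut09}
M.~Hutter. Discrete MDL predicts in total variation.
In {\em Advances in Neural Information Processing Systems 22}, 2009.

\bibitem[LHS13]{LHS13}
T.~Lattimore, M.~Hutter, and P.~Sunehag. Concentration and confidence for discrete
Bayesian sequence predictors. arXiv:1307.0127, 2013.

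\bibitem[LMTY26]{LMTY26}
Q.~Li, X.~Mao, S.-H.~Teng, and G.~Yang. Prediction under imperfect compression: A
theory of approximate MDL. arXiv:2606.04834, 2026.

\bibitem[Mar96]{Mar96}
K.~Marton. Bounding $\bar d$-distance by informational divergence: a method to prove
measure concentration. {\em Annals of Probability}, 24(2):857--866, 1996.

\bibitem[Mil20]{Mil20}
A.~Milovanov. Predictions and algorithmic statistics for infinite sequences.
arXiv:2005.03467, 2020.

\bibitem[PH04]{PH04}
J.~Poland and M.~Hutter. Convergence of discrete MDL for sequential prediction. In
{\em Conference on Learning Theory (COLT)}, pages 300--314, 2004. Statement numbers
refer to arXiv:cs/0404057.

\bibitem[PH05a]{PH05a}
J.~Poland and M.~Hutter. Asymptotics of discrete MDL for online prediction.
{\em IEEE Transactions on Information Theory}, 51(11):3780--3795, 2005.

\bibitem[PH05b]{PH05b}
J.~Poland and M.~Hutter. Strong asymptotic assertions for discrete MDL in regression
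and classification. arXiv:math/0502315, 2005.

\bibitem[PH06]{PH06}
J.~Poland and M.~Hutter. MDL convergence speed for Bernoulli sequences.
{\em Statistics and Computing}, 16(2):161--175, 2006.

\bibitem[Pol06]{Pol06}
J.~Poland. The missing consistency theorem for Bayesian learning: Stochastic model
selection. In {\em Algorithmic Learning Theory (ALT)}, 2006.

\bibitem[Ris78]{Ris78}
J.~Rissanen. Modeling by shortest data description.
{\em Automatica}, 14:465--471, 1978.

\bibitem[Sol78]{Sol78}
R.~J.~Solomonoff. Complexity-based induction systems: comparisons and convergence
theorems. {\em IEEE Transactions on Information Theory}, 24:422--432, 1978.

\bibitem[Vov87]{Vov87}
V.~G.~Vovk. On a randomness criterion.
{\em Soviet Mathematics Doklady}, 35(3):656--660, 1987.

\bibitem[WB68]{WB68}
C.~S.~Wallace and D.~M.~Boulton. An information measure for classification.
{\em Computer Journal}, 11(2):185--194, 1968.

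\end{thebibliography}
\end{small}

\end{document}
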